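# Attainable Asymptotic Distributions of Multilevel Channel Polarization over $\mathbb Z/q\mathbb Z$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel polarization over $\mathbb Z/q\mathbb Z$ has one level for each divisor of $q$, and the limiting proportions of the levels form the *asymptotic distribution*. This study asks which asymptotic distributions a fixed channel can have when the linear kernel is varied. For every discrete memoryless channel (DMC) with uniform input on $\mathbb Z/q\mathbb Z$, we show that the distributions obtained from mixing kernels of all sizes are dense in a polytope with one defining constraint per divisor of $q$. For a modular arithmetic erasure channel, this polytope is described by the convex order. We then give explicit sparse kernels, independent of the channel, under which the asymptotic distribution of every such DMC obeys a closed formula up to a total variation error $O((\log N)^2/N)$. Here $N$ is the kernel size, and the constant depends only on $q$. If $q$ is a prime power, the formula involves only the symmetric capacity. If $q$ is not squarefree, no mixing kernel of size $N$ matches the formula on all channels with error below $1/(4N)$.

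## I. Introduction

Arıkan's polar transform [1] turns copies of a binary-input DMC $W$ into synthetic channels that are almost all nearly noiseless or nearly useless. The proportions of the two kinds are fixed by the symmetric capacity $I(W)$. The same holds for every prime alphabet size and every polarizing linear kernel [2]–[5]. In that setting the kernel affects the speed of polarization, but not the proportions.

When the alphabet size $q$ is composite, partially noiseless channels also appear [6]–[8]. Over $\mathbb Z/q\mathbb Z$, a typical synthetic channel reveals its input modulo some divisor $d$ of $q$, and almost nothing else. Nasser [9, Section 9.2.1] posed the problem of finding the limiting proportion of each level. Sakai, Iwata, and Fujisaki [10] solved it for *modular arithmetic erasure channels* (MAECs), and later for erasure sources on locally cyclic groups [11]. For general channels, there are results on the support of the distribution under symmetry assumptions [12], and on when a multiple access rate region is preserved [13]. All of these concern $2\times2$ kernels.

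The kernel in [10] contains an arbitrary unit $\gamma$ of the ring. The choice of $\gamma$ affects the transform of a general DMC [14], yet the answer for MAECs does not depend on it. This suggests asking how much of the asymptotic distribution belongs to the channel and how much to the kernel. To our knowledge, this question has not been studied.

### A. Main Contributions

The contributions are in two parts.

Firstly, for every DMC on $\mathbb Z/q\mathbb Z$, we determine the closure of the set of its asymptotic distributions over all mixing kernels (Theorem 1). The symmetric capacity is conserved, and the capacities of the quotient channels cannot decrease on average. We prove that there is no other constraint. For example, Arıkan's kernel splits the quaternary erasure channel with erasure probability $1/2$ into noiseless and useless channels. Other kernels make an arbitrarily large proportion of its synthetic channels reveal just the parity of the input.

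Secondly, we construct explicit kernels whose asymptotic distribution can be written down for *all* DMCs on $\mathbb Z/q\mathbb Z$, up to an error $O((\log N)^2/N)$ (Theorems 2 and 3). For $q=p^r$, the kernel is bidiagonal and uses the non-unit $p$ in place of $\gamma$ in all but its last two rows. When $q$ is not squarefree, the error is optimal up to the logarithmic factors (Proposition 2). The problem of [9] for the fixed $2\times2$ kernel is not settled here.

Several tools are borrowed. The compactness argument for Proposition 1 follows Nasser [15], and monotonicity statements like Lemma 1 are familiar for $2\times2$ kernels [7], [16]. Random homomorphisms are standard in group coding [17], [18]. Staircases of blocks are used in universal polar coding [19]. For squarefree $q$, the constraints in Theorem 1 describe the dominant face of a multiple access region, whose rate points are known to be reachable by monotone chain rules [20]. The entropy inequality in Appendix F is a quantitative variant of one due to Şaşoğlu [21].

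### B. Paper Organization

Section II defines the asymptotic distribution for a general kernel. Section III characterizes the attainable distributions. Section IV presents the explicit kernels, first for prime powers and then for all $q$. Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Notation and Channel Parameters

Write $\mathbb Z_q=\mathbb Z/q\mathbb Z$ and $q=q_1\cdots q_m$, where $q_j=p_j^{r_j}$ and the primes $p_j$ are distinct. Let $v_j(d)$ be the exponent of $p_j$ in $d$. By the Chinese remainder theorem, a symbol or matrix over $\mathbb Z_q$ may be specified separately modulo each $q_j$. Total variation distance is denoted by $\|\cdot\|$. We write $U_a^b=(U_a,\dots,U_b)$ and $U^b=U_1^b$.

Let $W:\mathbb Z_q\to\mathcal Y$ be a DMC with finite output alphabet, uniform input $X$, and output $Y$. For $e\mid q$, the quotient channel $W[e]$ has input $X\bmod e$ and output $Y$. Thus
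$$I(W[e])=I(X\bmod e;Y),\qquad I(W[q])=I(W).$$
The *Blackwell measure* of $W$ is the law of the posterior $P_{X|Y}(\cdot\mid Y)$. Channels with the same Blackwell measure are called *equivalent*.

Given a probability vector $\boldsymbol\varepsilon=(\varepsilon_d)_{d\mid q}$, the MAEC $V_{\boldsymbol\varepsilon}$ of [10] outputs the coset $X+d\mathbb Z$ with probability $\varepsilon_d$. It satisfies
$$I(V_{\boldsymbol\varepsilon}[e])=\sum_{d\mid q}\varepsilon_d\log\gcd(d,e).\tag{1}$$

### B. Polar Transform with a General Kernel

A *kernel* of size $N$ is a matrix $M\in\mathrm{GL}_N(\mathbb Z_q)$. Let $(\mathbf X,\mathbf Y)$ consist of $N$ independent copies of $(X,Y)$, and put $\mathbf U=M\mathbf X$. The synthetic channel $W^{(i)}$ has input $U_i$ and output $(\mathbf Y,U^{i-1})$. Its equivalence class depends only on $M$, $i$, and the class of $W$. The kernel of [10] is $U_1=X_1-\gamma X_2$, $U_2=X_2$.

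**Definition 1.** A kernel $M$ is *mixing* if, for every prime $p\mid q$, no column permutation makes $M\bmod p$ lower triangular.

This is the usual polarization condition [3]–[5], imposed at each prime. It fails at $p$ exactly when, for every $k$, the first $k$ rows of $M\bmod p$ are supported on $k$ columns. Hence a direct sum of kernels is mixing as soon as one summand is.

**Lemma 1.** For every kernel and every $e\mid q$,
$$\frac1N\sum_{i=1}^N I(W^{(i)}[e])\ge I(W[e]),$$
with equality if $e=q$.

*Proof:* Since $M$ is invertible modulo $e$,
$$N\,H(X\bmod e\mid Y)=\sum_i H(U_i\bmod e\mid\mathbf Y,U^{i-1}\bmod e)\ge\sum_i H(U_i\bmod e\mid \mathbf Y,U^{i-1}).\tag{2}$$
The two sums coincide when $e=q$. ∎

### C. Asymptotic Distributions

Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,N\}$. Put $W_0=W$ and $W_n=W_{n-1}^{(i_n)}$.

**Proposition 1.** If $M$ is mixing, there is a random divisor $D$ of $q$ such that, almost surely, $I(W_n[e])\to\log\gcd(D,e)$ for all $e\mid q$.

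*Proof:* See Appendix A. ∎

The *asymptotic distribution* $\boldsymbol\mu(W,M)=(\mu_d)_{d\mid q}$ is the law of $D$. As in [10], $\mu_d$ is the limiting proportion of synthetic channels for which $I(W_n)$ and $I(W_n[d])$ are both close to $\log d$. Conditioning on $i_1$ gives
$$\boldsymbol\mu(W,M)=\frac1N\sum_{i=1}^N\boldsymbol\mu(W^{(i)},M).\tag{3}$$

## III. The Set of Attainable Asymptotic Distributions

**Definition 2.** Let $\mathcal P(W)$ be the polytope of probability vectors $(\mu_d)_{d\mid q}$ such that
$$\sum_{d\mid q}\mu_d\log\gcd(d,e)\ge I(W[e])\quad\text{for all }e\mid q,\qquad\text{with equality for }e=q.\tag{4}$$

By (1), these vectors describe the MAECs that have the same symmetric capacity as $W$ and whose quotient capacities are at least those of $W$. The following is our first main result.

**Theorem 1.** For every $q\ge2$ and every DMC $W$ on $\mathbb Z_q$, the closure of the set
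$$\{\boldsymbol\mu(W,M): M\text{ is a mixing kernel of any size}\}$$
is $\mathcal P(W)$.

*Proof:* Lemma 1, Proposition 1, and bounded convergence give
$$\boldsymbol\mu(W,M)\in\mathcal P(W).\tag{5}$$
Density is proved in Appendix D, using the lemmas of Section III-B. ∎

There are countably many kernels, so the closure is needed unless $\mathcal P(W)$ is a single point.

### A. Specializations to MAECs and to Two-Level Polarization

**Corollary 1.** A probability vector $\boldsymbol\mu$ is a limit of asymptotic distributions of $V_{\boldsymbol\varepsilon}$ under mixing kernels if and only if
$$\sum_{d\mid q}\mu_d\,\phi(v_j(d))\le\sum_{d\mid q}\varepsilon_d\,\phi(v_j(d))$$
for every $j$ and every convex function $\phi$.

*Proof:* By (1), constraint (4) at $e=p_j^k$ says that $\min\{v_j,k\}$ has at least as large a mean under $\boldsymbol\mu$ as under $\boldsymbol\varepsilon$. The other inequalities are sums of these. Given these inequalities, equality at $q$ says that each $v_j$ has the same mean under both laws. Finally, every convex function on $\{0,\dots,r_j\}$ is an affine function plus a nonnegative combination of the functions $-\min\{\cdot,k\}$. ∎

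The distribution found in [10] keeps the law of each exponent $v_j$ and is supported on a chain of divisors [10, Lemma 8 and Corollary 4]. Corollary 1 shows that both features come from the kernel. Each exponent can be contracted arbitrarily in the convex order, and the exponents can be coupled in any way.

**Example 1.** Let $q=6$ and $\boldsymbol\varepsilon=(\frac14,\frac14,\frac14,\frac14)$. Then $\mathcal P(V_{\boldsymbol\varepsilon})$ is the segment
$$(\mu_1,\mu_2,\mu_3,\mu_6)=(t,\tfrac12-t,\tfrac12-t,t),\qquad 0\le t\le\tfrac12.$$
The $2\times2$ kernel gives $t=\frac12$ [10, Example 7]. At the other end, no level is noiseless or useless.

**Example 2.** Let $q=4$ and $(\varepsilon_1,\varepsilon_2,\varepsilon_4)=(\frac12,0,\frac12)$. The polytope is the segment $(t,1-2t,t)$, $0\le t\le\frac12$. The $2\times2$ kernel again gives $t=\frac12$, whereas $t=0$ has a single level.

**Corollary 2.** Mixing kernels can bring $\mu_1+\mu_q$ arbitrarily close to one if and only if
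$$I(W[e])\log q\le I(W)\log e\qquad\text{for all }e\mid q.$$

*Proof:* A point of $\mathcal P(W)$ supported on $\{1,q\}$ must have $\mu_q=I(W)/\log q$. Substitute this in (4) and use the compactness of $\mathcal P(W)$. ∎

Conditions of this form also govern when group codes achieve capacity [17].

### B. Construction of the Kernels

The first lemma reduces the infinite recursion to a single application of the kernel.

**Lemma 2.** Let $M$ be a mixing kernel of size $N$, and let $d_1,\dots,d_N$ be divisors of $q$ with empirical distribution $\boldsymbol\nu$. Then
$$(\log2)\,\|\boldsymbol\mu(W,M)-\boldsymbol\nu\|\le I(W)-\sum_{d\mid q}\nu_d\log d+\frac2N\sum_{i=1}^N H(U_i\bmod d_i\mid\mathbf Y,U^{i-1}).$$

*Proof:* Let $D_i$ have law $\boldsymbol\mu(W^{(i)},M)$. The positive integer $D_id_i/\gcd(D_i,d_i)^2$ is at least $2$ unless $D_i=d_i$. Applying (5) to $W^{(i)}$ gives
$$(\log 2)\,\mathbb P\{D_i\ne d_i\}\le I(W^{(i)})+\log d_i-2I(W^{(i)}[d_i]).$$
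Average over $i$, and use (3) and Lemma 1. ∎

Now fix a target $\boldsymbol\mu\in\mathcal P(W)$. Let $D$ have law $\boldsymbol\mu$, and put $S_j=v_j(D)$. We first spread out the exponents $S_j$ as far as (4) allows.

**Lemma 3.** There are random variables $T_j\in\{0,\dots,r_j\}$ with $\mathbb E[T_j\mid S_j]=S_j$, and a chain $1=e_0\mid e_1\mid\cdots\mid e_b=q$, with the following properties. Put $\alpha_{j,c}=\mathbb P\{T_j<v_j(e_c)\}$ for $0\le c\le b$, and $\alpha_{j,b+1}=1$.

1. For all $j$ and $t$,
$$\mathbb P\{T_j=t\}=\sum_{c:\,v_j(e_c)=t}(\alpha_{j,c+1}-\alpha_{j,c}).$$
2. For $0\le c\le b$, the function
$$F_c(e)=H(X\mid Y,X\bmod e)-\sum_j\alpha_{j,c}\,(r_j-v_j(e))\log p_j$$
attains its maximum over $e\mid q$ at $e_c$.

*Proof:* See Appendix B. ∎

The spread-out levels can be produced by random linear maps.

**Lemma 4.** Let $(\mathbf X,\mathbf Y)$ have length $n$, and put $k_{j,c}=\lfloor n\alpha_{j,c}\rfloor$. There are matrices $A_j\in\mathrm{GL}_n(\mathbb Z_{q_j})$ such that
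$$H(\mathbf X\bmod e_c\mid\mathbf Y,Z_c)=O(\sqrt n)\qquad(0\le c\le b).$$
Here $Z_c$ lists, for every $j$, the first $k_{j,c}$ entries of $A_j(\mathbf X\bmod q_j)$.

*Proof:* See Appendix C. ∎

Finally, multiplication by non-units undoes the spreading.

**Lemma 5.** Let $s,t_1,\dots,t_n\in\{0,\dots,r\}$ satisfy $\sum_k t_k\ge ns$. There is an invertible linear map $\mathbf z\mapsto\mathbf u$ on $\mathbb Z_{p^r}^n$ such that each $u_i\bmod p^s$ is a function of $u^{i-1}$ and $(z_k\bmod p^{t_k})_{k=1}^n$.

*Proof:* We use induction on $n$. If all $t_k\ge s$, take the identity. Otherwise, relabel so that $t_1<s<t_2$, and put
$$u_1=z_2+p^{s-t_1}z_1.$$
The given residues determine $u_1\bmod p^s$. Moreover, $u_1$ and $z_2\bmod p^{t_2}$ determine $z_1\bmod p^{t_1+t_2-s}$. Apply the induction hypothesis to $z_1,z_3,\dots,z_n$ with exponents $t_1+t_2-s,t_3,\dots,t_n$, whose sum is at least $(n-1)s$. ∎

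## IV. Explicit Kernels and Their Asymptotic Distributions

The kernels behind Theorem 1 are partly random and depend on the channel. We now give one explicit family that serves all channels. For real $x\ge0$, let $\beta_x$ be the unique law on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. In this section and its appendices, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

### A. Special Case: $q=p^r$

For $\ell\ge4$, define the kernel $B_\ell$ of size $\ell$ by
$$U_i=X_i+pX_{i+1}\quad(1\le i\le\ell-2),\qquad U_{\ell-1}=X_{\ell-1}+X_\ell,\qquad U_\ell=X_\ell.\tag{6}$$
It is mixing because of its last two rows. In this subsection and Appendices E–G, entropies are taken to base $p$.

**Theorem 2.** Let $W$ be any DMC on $\mathbb Z_{p^r}$, and let $p^T$ have law $\boldsymbol\mu(W,B_\ell)$. Then
$$\|\operatorname{Law}(T)-\beta_{I(W)}\|\le C\,\frac{(\ln\ell)^2}{\ell}.$$

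Up to this error, there are at most two levels and the symmetric capacity determines their proportions, as for a prime alphabet.

**Example 3.** Let $q=4$, $W=V_{\boldsymbol\varepsilon}$, and $2\le i\le\ell-2$. The parity of $U_i$ is unknown exactly when $X_i$ is fully erased and $X_{i-1}$ is not fully received. The symbol $U_i$ is known exactly when $X_i$ is fully received and $X_{i+1}$ is not fully erased. Hence $W^{(i)}$ is equivalent to the MAEC with vector
$$(\varepsilon_1-\varepsilon_1\varepsilon_4,\ \ \varepsilon_2+2\varepsilon_1\varepsilon_4,\ \ \varepsilon_4-\varepsilon_1\varepsilon_4).$$
The capacity is unchanged, while the two extreme levels cancel each other.

To follow this cancellation for a general DMC, write $X=\sum_{k=1}^r\xi_k(X)\,p^{k-1}$ in base $p$, and put
$$x_k=H(\xi_k(X)\mid Y,X\bmod p^{k-1})\in[0,1].$$
For $1\le k<r$, define
$$\lambda_k(W)=\sum_{j\le k}x_j=k-I(W[p^k]),\qquad \rho_k(W)=\sum_{j>k}(1-x_j)=I(W)-I(W[p^k]),$$
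and $g_k=\min\{\lambda_k,\rho_k\}$. Thus $\lambda_k$ measures uncertainty about the low digits, and $\rho_k$ measures information about the high digits.

These quantities play the role of the partial sums $\lambda$ and $\rho$ in [10]. By Lemma 1, one transform lowers the average of each by the same amount,
$$\delta_k(W)=\frac1\ell\sum_i I(W^{(i)}[p^k])-I(W[p^k])\ge0.$$
Since the minimum is concave, we also have
$$\sigma_k(W):=g_k(W)-\delta_k(W)-\frac1\ell\sum_i g_k(W^{(i)})\ge0.\tag{7}$$
The next two lemmas show that $\sigma_k$ is small and that the $\delta_k$ cannot all be small until every $g_k$ is.

**Lemma 6.** For $1\le k<r$, we have $\sigma_k(W)\le(r+2)^2g_k(W)/\ell$.

*Proof:* See Appendix E. ∎

**Lemma 7.** For $1\le k<r$, we have $\delta_k(W)\ge c\,(1-x_{k+1})\,x_k/\ln(3/x_k)$, where the right side is zero if $x_k=0$.

*Proof:* See Appendix F. ∎

Theorem 2 is deduced from these lemmas in Appendix G.

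### B. General Case: $q=q_1\cdots q_m$

Put $w=2+\max_jr_j$. We define a kernel $K_\ell$ of size $N=m\ell$ modulo each $q_j$ in two steps.

1. Shift the coordinates cyclically, replacing $X_i$ by $X_{i-(j-1)w}$, with indices taken modulo $N$.
2. Cut the result into $m$ consecutive blocks of length $\ell$. Apply (6) with $p=p_j$ to the $j$-th block, and the identity to the other blocks.

This kernel is mixing, and it equals $B_\ell$ when $m=1$. For a DMC $W$, put
$$\tau_j=\frac{I(W[q_1\cdots q_j])-I(W[q_1\cdots q_{j-1}])}{\log p_j}\in[0,r_j].$$
Let $\boldsymbol\beta(W)$ be the law of $\prod_jp_j^{T_j}$, where the $T_j$ are independent with laws $\beta_{\tau_j}$. The following is our second main result.

**Theorem 3.** For every $q\ge2$, every $\ell\ge4$, and every DMC $W$ on $\mathbb Z_q$,
$$\|\boldsymbol\mu(W,K_\ell)-\boldsymbol\beta(W)\|\le C\,\frac{(\ln\ell)^2}{\ell}.$$

*Proof:* See Appendix H. ∎

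For the channel of Example 1, $\boldsymbol\beta(W)$ is the midpoint $t=\frac14$ of the segment.

### C. A Lower Bound on the Error

**Proposition 2.** Suppose that $p^2\mid q$ for a prime $p$, and let $W$ be the MAEC with $\varepsilon_1=\varepsilon_{p^2}=\frac12$. Every mixing kernel $M$ of size $N$ satisfies
$$\|\boldsymbol\mu(W,M)-\boldsymbol\beta(W)\|\ge\frac1{4N}.$$

*Proof:* See Appendix I. ∎

Here $\boldsymbol\beta(W)$ is the point mass at $p$. The channel $x\mapsto x\bmod p$ has the same symmetric capacity as $W$, and by Corollary 1 its asymptotic distribution is always that point mass. So for such $q$, any formula that uses only the symmetric capacity has worst-case error at least $1/(8N)$.

## V. Concluding Remarks

We have determined, up to closure, the asymptotic distributions that a DMC on $\mathbb Z_q$ can have under mixing kernels. We have also given explicit kernels for which the distribution is known for every such DMC, up to a small uniform error. No claim is made about the finite-length performance of the resulting codes.

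The cyclic structure matters in Theorem 1. Consider the channel on $\mathbb Z_2\times\mathbb Z_2$ that reveals the coset of its input modulo one of the three subgroups of order two, chosen uniformly. The analogue of (4) allows the uniform law on these subgroups. However, under a kernel with integer entries, every synthetic channel has three equal quotient capacities, by the symmetry argument of [12]. Hence none of the three subgroups is ever a level.

The attainable set for non-cyclic groups remains to be found. We also do not know whether the logarithmic factors in Theorem 3 are necessary.

## Appendix A: Proof of Proposition 1

By Lemma 1, each $I(W_n[e])$ is a bounded submartingale, so it converges almost surely and in $L^1$. Each index is chosen with probability $1/N$. Therefore
$$\max_{i,e}\big|I(W_n^{(i)}[e])-I(W_n[e])\big|\to0$$
in $L^1$, and almost surely along a subsequence. Fix a sample path on which these convergences hold. Along a further subsequence, the Blackwell measures converge weakly. Realize the limit by a pair $(X,Y)$, where $Y$ is a random probability vector and $X$ has conditional law $Y$.

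For any function $f$ on $\mathbb Z_q^N$, the entropy $H(f(\mathbf X)\mid\mathbf Y)$ is the integral of a continuous function against the $N$-th power of the Blackwell measure. It is thus weakly continuous, and the limit satisfies
$$H(U_i\bmod e\mid\mathbf Y,U^{i-1})=h(e):=H(X\bmod e\mid Y)\quad\text{for all }i,e.\tag{8}$$
It suffices to show that, for some $d\mid q$, the posterior of $X$ is almost surely uniform on a coset of $d\mathbb Z_q$.

*Step 1: Reduction to one prime.* By (8), the inequality in (2) is an equality term by term. Hence (8) remains true with $U^{i-1}$ replaced by $U^{i-1}\bmod e'$, whenever $e\mid e'\mid q$.

Fix $j$ and a divisor $e$ of $q/q_j$. Put $X'=X\bmod q_j$, $Y'=(Y,X\bmod e)$, and $\mathbf U'=\mathbf U\bmod q_j$. Then
$$\begin{aligned}H(U_i'\mid\mathbf Y',U'^{\,i-1})&\le H(U_i\bmod eq_j\mid\mathbf Y,\ U^{i-1}\bmod eq_j,\ U_i\bmod e)\\&=h(eq_j)-h(e)=H(X'\mid Y').\end{aligned}$$
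The left sides sum to $NH(X'\mid Y')$, so equality holds for every $i$.

*Step 2: One prime.* Every row of an invertible matrix over $\mathbb Z_{q_j}$ contains a unit. After a column permutation, Gaussian elimination therefore gives
$$M\equiv LR\pmod{q_j},\tag{9}$$
where $L$ is invertible and lower triangular, and $R$ is upper triangular with ones on the diagonal. Since $M$ is mixing, $R_{ik}$ is a unit for some $i<k$. Put $\mathbf V=R\mathbf X'$. Step 1 gives
$$H(V^i\mid\mathbf Y')=iH(X'\mid Y')=H(V^i\mid\mathbf Y',X'_{i+1},\dots,X'_N).$$
So, given $\mathbf Y'$, the variable $V_i=X_i'+\sum_{a>i}R_{ia}X_a'$ is independent of $(X'_{i+1},\dots,X_N')$.

For a law $\pi$ on $\mathbb Z_{q_j}$, let $G(\pi)$ be the subgroup generated by differences of points in its support. Let $\pi$ and $\pi'$ be the posteriors of $X'_i$ and $X'_k$, which are independent and identically distributed. Varying $X_k'$ in the independence statement shows that $\pi$ is almost surely invariant under translation by $G(\pi')$. This forces $G(\pi')\subseteq G(\pi)$. By symmetry, $G(\pi)$ is almost surely one fixed subgroup, and $\pi$ is uniform on one of its cosets. In particular, $h(eq_j)-h(e)$ is an integer multiple of $\log p_j$.

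*Step 3: Combining the primes.* Expanding $h(q)$ by the chain rule, with the primes in any order, gives $h(q)=\sum_jn_j\log p_j$ with integers $n_j$. By unique factorization, $n_j$ does not depend on the order. Taking $p_j$ first gives $n_j\log p_j=h(q_j)$. Thus $h(q)=\sum_jh(q_j)$, so the components $X\bmod q_j$ are independent given $Y$. By Step 2 with $e=1$, each is uniform on a coset of a fixed subgroup. Hence so is $X$. ∎

## Appendix B: Proof of Lemma 3

Consider all choices of joint laws of the pairs $(S_j,T_j)$, with the given laws of $S_j$ and with $T_j\in\{0,\dots,r_j\}$, such that $\mathbb E[T_j\mid S_j]=S_j$ and
$$f(e):=\sum_j\mathbb E\min\{T_j,v_j(e)\}\log p_j\ge I(W[e])\quad\text{for all }e\mid q.\tag{10}$$
This set is compact and contains the choice $T_j=S_j$. Take a choice that maximizes $\sum_j\mathbb ET_j^2$.

Call $e$ *tight* if equality holds in (10). The divisors $1$ and $q$ are tight. On the divisor lattice, $f(e)$ and $\log e$ are modular, and $H(X\bmod e\mid Y)$ is submodular. Hence $f(e)-I(W[e])$ is nonnegative and submodular, and the tight divisors are closed under gcd and lcm.

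If $\mathbb P\{T_j=t\}>0$, then some tight $e$ has $v_j(e)=t$. This is clear for $t=0$ and $t=r_j$. For any other $t$, move a small mass from an atom $(s,t)$ of $(S_j,T_j)$ equally to $(s,t-1)$ and $(s,t+1)$. This preserves the conditional means and increases $\mathbb ET_j^2$. It changes $\mathbb E\min\{T_j,k\}$ only at $k=t$. So it contradicts maximality unless such a tight $e$ exists.

Let $e_0\mid\cdots\mid e_b$ be a maximal chain of tight divisors. If a tight $e$ had $v_j(e_c)<v_j(e)<v_j(e_{c+1})$, then $\operatorname{lcm}(e_c,\gcd(e,e_{c+1}))$ would extend the chain. Thus $T_j$ takes only the values $v_j(e_c)$, which proves property 1.

For property 2, we have
$$\begin{aligned}H(X\mid Y,X\bmod e)&=\log(q/e)-I(W)+I(W[e])\\&\le\log(q/e)-f(q)+f(e)\\&=\sum_j\log p_j\sum_{k=v_j(e)+1}^{r_j}\mathbb P\{T_j<k\},\end{aligned}$$
with equality for tight $e$. Consequently,
$$F_c(e)\le\sum_j\log p_j\sum_{k=v_j(e)+1}^{r_j}\big(\mathbb P\{T_j<k\}-\alpha_{j,c}\big).$$
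The summand is nonpositive for $k\le v_j(e_c)$ and nonnegative for $k>v_j(e_c)$. So the right side is largest at $e=e_c$, where the inequality is an equality. ∎

## Appendix C: Proof of Lemma 4

Choose all entries of the $A_j$ independently and uniformly, without requiring invertibility. Fix $c$, and put
$$\kappa(e)=\sum_jk_{j,c}(r_j-v_j(e))\log p_j.$$
Logarithms here are natural. Given $\mathbf X\bmod e_c$, the list $Z_c$ has at most $\exp\kappa(e_c)$ possible values. So for every choice of the matrices,
$$H(\mathbf X\mid\mathbf Y,Z_c,\mathbf X\bmod e_c)\ge nH(X\mid Y,X\bmod e_c)-\kappa(e_c)\ge nF_c(e_c).\tag{11}$$

For the opposite bound we use a guessing argument, as in [22]. Let $Q$ count the vectors $\mathbf x'$ that give the same list $Z_c$ as $\mathbf X$ and satisfy $P(\mathbf x'\mid\mathbf Y)\ge P(\mathbf X\mid\mathbf Y)$. For fixed $\mathbf Y$ and $Z_c$, the values of $1/Q$ sum to at most $\sum_{a\le q^n}1/a\le1+n\log q$. Gibbs' inequality gives
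$$H(\mathbf X\mid\mathbf Y,Z_c)\le\mathbb E\log Q+\log(1+n\log q).$$

Put $\iota_e=-\log P(\mathbf X\mid\mathbf Y,\mathbf X\bmod e)$. Classify $\mathbf x'$ by the greatest common divisor $e$ of $q$ and all entries of $\mathbf x'-\mathbf X$. At most $\exp\iota_e$ vectors of class $e$ are at least as likely as $\mathbf X$. Each gives the same list as $\mathbf X$ with probability $\exp(-\kappa(e))$ over the matrices. By Jensen's inequality,
$$\mathbb E_A\log Q\le\log q+\max_{e\mid q}\,(\iota_e-\kappa(e)).$$
Each $\iota_e$ is a sum of $n$ i.i.d. terms with mean $H(X\mid Y,X\bmod e)$ and finite variance. By property 2 of Lemma 3,
$$\mathbb E_AH(\mathbf X\mid\mathbf Y,Z_c)\le n\max_eF_c(e)+O(\sqrt n)=nF_c(e_c)+O(\sqrt n).$$

Subtracting (11) shows that the nonnegative quantity $\sum_cH(\mathbf X\bmod e_c\mid\mathbf Y,Z_c)$ has mean $O(\sqrt n)$ over the matrices. All the $A_j$ are invertible with probability at least $\prod_j\prod_{k\ge1}(1-p_j^{-k})>4^{-m}$. So some invertible choice has the required property. ∎

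## Appendix D: Proof of Density in Theorem 1

Fix $\boldsymbol\mu\in\mathcal P(W)$ and the objects of Lemmas 3 and 4. Implied constants may depend on $W$ and $\boldsymbol\mu$, but not on $n>b$.

*Step 1: A staircase.* Take $n$ independent blocks of $n$ channel uses, and apply the $A_j$ to each block. For $0\le c\le b$, *phase $c$* of a block consists of the entries of $A_j(\mathbf X\bmod q_j)$ with indices in $(k_{j,c},k_{j,c+1}]$, for all $j$. Give such an entry the *level* $v_j(e_c)$. Its *residue* is its value modulo $p_j^{v_j(e_c)}$, which is a function of that block's $\mathbf X\bmod e_c$.

For $b<a\le n$, let *slice $a$* be the union over $c$ of phase $c$ of block $a-c$. For each prime, every slice contains $n$ entries, and $bn$ entries lie in no slice. The kernel first outputs these leftover entries, combined into $bn$ symbols of $\mathbb Z_q$. It then outputs an invertible linear image of each slice, in increasing order of $a$.

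All phases before $c$ of block $a-c$ are leftover or lie in earlier slices. So the list $Z_c$ of that block is known before slice $a$ begins. If $\Gamma_a$ denotes the residues of slice $a$, Lemma 4 gives
$$H(\Gamma_a\mid\mathbf Y,\text{ outputs before slice }a)=O(\sqrt n).\tag{12}$$

*Step 2: The map on a slice.* Fix $j$. By property 1 of Lemma 3, a slice has $n\mathbb P\{T_j=t\}+O(1)$ entries of level $t$ for the prime $p_j$. Split them into groups $s=0,\dots,r_j$, so that group $s$ has $n\mathbb P\{S_j=s,T_j=t\}+O(1)$ entries of level $t$.

Since $\mathbb E[T_j\mid S_j]=S_j$, the levels in group $s$ sum to $s$ times its size, up to $O(1)$. After moving $O(1)$ entries of level below $s$ from each group $s\ge1$ to group $0$, every group satisfies the hypothesis of Lemma 5. Apply that lemma to each group.

Choose labels $d_1,\dots,d_n$ with empirical distribution $\boldsymbol\mu+O(1/n)$. After altering $O(1)$ of their exponents, we may assume that $|\{i:v_j(d_i)=s\}|$ equals the size of group $s$ for $p_j$, for all $j$ and $s$. Place the outputs of that group, in their order, at these positions. Combining the primes gives $n$ symbols of $\mathbb Z_q$.

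By construction, each output modulo its label is a function of $\Gamma_a$ and the earlier outputs. Hence
$$\sum_{i\in\text{slice }a}H(U_i\bmod d_i\mid\mathbf Y,U^{i-1})\le\sum_{i\in\text{slice }a}I(\Gamma_a;U_i\mid\mathbf Y,U^{i-1})=O(\sqrt n),$$
where the last step follows from the chain rule and (12).

*Step 3: Conclusion.* The resulting map is linear and invertible modulo every $q_j$. Its direct sum with Arıkan's kernel is a mixing kernel $M$ of size $n^2+2$. Give the label $1$ to the $bn$ leftover outputs and the two new ones. The labels then have empirical distribution $\boldsymbol\mu+O(1/n)$. Since $\sum_d\mu_d\log d=I(W)$, Lemma 2 yields
$$\|\boldsymbol\mu(W,M)-\boldsymbol\mu\|=O(n^{-1/2}).$$
Letting $n\to\infty$ completes the proof. ∎

## Appendix E: Proof of Lemma 6

Since $p^r=0$ in the ring, (6) gives $X_a=\sum_{t=0}^{r-1}(-p)^tU_{a+t}$ whenever $a+r-1\le\ell-2$. Therefore, for $r\le i\le\ell-2$,
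$$U^i\quad\text{and}\quad(X^{i-r},\,U_{i-r+1}^i)\quad\text{determine each other.}\tag{13}$$
The same holds with $r$ replaced by any larger integer not exceeding $i$.

The two parts of the pair in (13) are independent given $\mathbf Y$. By shift invariance,
$$H(U^i\mid\mathbf Y)=(i-r)H(X\mid Y)+H(U^r\mid\mathbf Y).$$
Thus $I(W^{(i)})=I(W)$ for $r<i\le\ell-2$. Call the other indices *exceptional*. There are at most $r+2$ of them.

We claim that every index $i$ satisfies
$$\lambda_k(W^{(i)})\le2\lambda_k(W),\qquad\rho_k(W^{(i)})\le(r+2)\rho_k(W).\tag{14}$$
The first bound holds because $U_i\bmod p^k$ depends on at most two coordinates of $\mathbf X\bmod p^k$.

For the second, put $\mathbf Y'=(\mathbf Y,\mathbf X\bmod p^k)$ and $a=\max\{1,i-r-1\}$. Then
$$\rho_k(W^{(i)})\overset{\text{(a)}}\le r-k-H(U_i\mid\mathbf Y',U^{i-1})\overset{\text{(b)}}=r-k-H(U_i\mid\mathbf Y',U_a^{i-1}),$$
where

- (a) holds because $\mathbf Y'$ determines $U_i\bmod p^k$, and
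- (b) is trivial if $a=1$. Otherwise it follows from (13) at the index $i-2$, since $X^{a-1}$ is independent of $U_a^i$ given $\mathbf Y'$.

Each term in the chain rule expansion of $H(U_a^i\mid\mathbf Y')$ is at most $r-k$. Their sum is at least
$$H(U_a^i\mid\mathbf Y',X_{i+1}^\ell)=(i-a+1)(r-k-\rho_k(W)).$$
So the last term is at least $r-k-(r+2)\rho_k(W)$, which proves (14).

If $\lambda_k(W)\le\rho_k(W)$, then (7) becomes
$$\sigma_k(W)=\frac1\ell\sum_i\big(\lambda_k(W^{(i)})-\rho_k(W^{(i)})\big)^+.$$
Since $\lambda_k-\rho_k=k-I$, only exceptional indices contribute. By (14), each of their summands is at most $2g_k(W)$. If $\rho_k(W)\le\lambda_k(W)$, the same argument with the roles exchanged bounds each such summand by $(r+2)g_k(W)$. ∎

## Appendix F: Proof of Lemma 7

Put $L_i=U_i\bmod p^k$ and $E_i=\xi_{k+1}(U_i)$. Then
$$\begin{aligned}\ell\,\delta_k(W)&\overset{\text{(a)}}\ge H(L^\ell\mid\mathbf Y)-\sum_iH(L_i\mid\mathbf Y,L^{i-1},E^{i-1})\\&\overset{\text{(b)}}=\sum_i\Big[H(E_i\mid\mathbf Y,L^i,E^{i-1})-H(E_i\mid\mathbf Y,L^\ell,E^{i-1})\Big],\end{aligned}\tag{15}$$
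where

- (a) follows from (2), because $(L^{i-1},E^{i-1})$ is a function of $U^{i-1}$, and
- (b) follows by expanding $H(L^\ell,E^\ell\mid\mathbf Y)$ in two orders.

Every bracket is nonnegative. For $i\le\ell-2$,
$$E_i=\xi_{k+1}(X_i)+\xi_k(X_{i+1})+\text{carry}\pmod p,$$
where both the carry and $L_i$ are functions of $X_i\bmod p^k$ and $X_{i+1}\bmod p^{k-1}$. Since $L^\ell$ is equivalent to $\mathbf X\bmod p^k$, the second entropy in the bracket equals $x_{k+1}$.

The pair $(L^i,E^{i-1})$ is a function of $(X^{i-1},\,X_i\bmod p^k,\,X_{i+1}\bmod p^{k-1})$. Conditioning on this triple shows that the first entropy is at least $\mathbb EH(\pi*\pi')$. Here $\pi$ and $\pi'$ are the posteriors of $\xi_{k+1}(X_i)$ and $\xi_k(X_{i+1})$, each given its own channel output and lower digits. They are independent, with $\mathbb EH(\pi)=x_{k+1}$ and $\mathbb EH(\pi')=x_k$. As $\ell\ge4$, (15) gives
$$\delta_k(W)\ge\tfrac12\,\mathbb E[H(\pi*\pi')-H(\pi)].\tag{16}$$

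Let $\pi_z$ be the translate of $\pi$ by $z\in\mathbb Z_p$. Let $z_0,z_1$ be the two most likely points of $\pi'$, and put $\eta=1-\pi'(z_0)$. Both points have mass at least $\eta/p$. Pinsker's inequality and the triangle inequality give
$$H(\pi*\pi')-H(\pi)=\sum_z\pi'(z)\,D_{\mathrm{KL}}(\pi_z\,\|\,\pi*\pi')\ge c\,\eta\,\|\pi_{z_0}-\pi_{z_1}\|^2.$$
Since $z_1-z_0$ generates $\mathbb Z_p$, every translate of $\pi$ is within $p\|\pi_{z_0}-\pi_{z_1}\|$ of $\pi$. The same then holds for their average, the uniform law $\upsilon$. Bounding relative entropy by the $\chi^2$-divergence gives $1-H(\pi)\le C\|\pi-\upsilon\|^2$. By (16) and independence,
$$\delta_k(W)\ge c\,\bar\eta\,(1-x_{k+1}),\qquad\bar\eta=\mathbb E\eta.$$

Fano's inequality gives $x_k\le C\bar\eta\ln(3/\bar\eta)$. This implies $\bar\eta\ge cx_k^2$, and substituting that bound in the logarithm gives $\bar\eta\ge c\,x_k/\ln(3/x_k)$. ∎

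## Appendix G: Proof of Theorem 2

For $r=1$, the error is zero by (5). Let $r\ge2$, and put $\theta=\theta(W)=r^{-2}\sum_kg_k(W)$. Since $g_k\le r/2$, we have $\theta\le\frac12$.

*Step 1: Decay of $\theta$.* Some $k$ has $g_k\ge r\theta$. So $x_j\ge\theta$ for some $j\le k$, and $x_{j'}\le1-\theta$ for some $j'>k$. Take the largest $j<j'$ with $x_j\ge\theta$. Then $x_{j+1}\le1-\theta$, and Lemma 7 gives
$$\sum_k\delta_k(W)\ge c\,\theta^2/\ln(3/\theta).$$
The right side is convex in $\theta$. By (7) and Jensen's inequality, $u_n=\mathbb E\,\theta(W_n)$ satisfies
$$u_{n+1}\le u_n-c\,u_n^2/\ln(3/u_n).$$
While $u_n\ge1/\ell$, this yields $1/u_{n+1}\ge1/u_n+c/\ln(3\ell)$. Since $u_n$ is nonincreasing, we obtain
$$\mathbb E\,g_k(W_n)\le\frac{C\ln\ell}{n+1}\qquad(0\le n\le\ell).\tag{17}$$

*Step 2: The limit.* The means of $\lambda_k(W_n)$ and $\rho_k(W_n)$ decrease by the same amount at each step. Therefore
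$$\begin{aligned}\min\{\mathbb E\lambda_k(W_\ell),\mathbb E\rho_k(W_\ell)\}&=g_k(W)-\sum_{n<\ell}\mathbb E\,\delta_k(W_n)\\&\overset{\text{(a)}}=\mathbb E\,g_k(W_\ell)+\sum_{n<\ell}\mathbb E\,\sigma_k(W_n)\\&\overset{\text{(b)}}\le C\frac{(\ln\ell)^2}\ell=:\Delta,\end{aligned}$$
where (a) follows from (7), and (b) from Lemma 6 and (17).

The two means are nonincreasing in $n$. By Proposition 1, their limits are $\mathbb E(k-T)^+$ and $\mathbb E(T-k)^+$. So the smaller of these two limits is at most $\Delta$, and this is trivially true for $k=0$ and $k=r$ as well. Their difference is $k-I$, where $I=I(W)=\mathbb ET$. Hence
$$\mathbb E(\lfloor I\rfloor-T)^+\le\Delta,\qquad\mathbb E(T-\lceil I\rceil)^+\le\Delta.$$

Let $T'$ be $T$ clipped to $[\lfloor I\rfloor,\lceil I\rceil]$. Then $\mathbb P\{T\ne T'\}\le2\Delta$ and $|\mathbb ET'-I|\le2\Delta$. It follows that $\|\operatorname{Law}(T)-\beta_I\|\le4\Delta$. ∎

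## Appendix H: Proof of Theorem 3

Let $Q_j$ be the channel with input $X\bmod q_j$ and output $(Y,X\bmod q_1\cdots q_{j-1})$. Then $I(Q_j)=\tau_j\log p_j$. Let $\overline W=Q_1\times\cdots\times Q_m$ be the product channel on $\mathbb Z_q$.

*Step 1: The product channel.* On a product channel, the cyclic shifts have no effect up to equivalence. An index in the $j$-th block transforms the $j$-th factor by $B_\ell$ and leaves the other factors unchanged. The subsequences of $i_1,i_2,\dots$ that fall in the different blocks are independent, and each is i.i.d. uniform on its block. So the exponents are independent under $\boldsymbol\mu(\overline W,K_\ell)$, and the $j$-th has the law given by $\boldsymbol\mu(Q_j,B_\ell)$. Theorem 2 gives
$$\|\boldsymbol\mu(\overline W,K_\ell)-\boldsymbol\beta(W)\|\le C(\ln\ell)^2/\ell.$$

*Step 2: Comparison with $W$.* Let $i$ be at distance more than $mw$ from every multiple of $\ell$. This excludes at most $C$ indices. We show that $W^{(i)}$ and $\overline W^{(i)}$ are equivalent.

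Write $\tilde X_{j,a}=X_{a-(j-1)w}\bmod q_j$. By (13), with $w-2$ in place of $r$, knowing $U^{i-1}\bmod q_j$ is the same as knowing
$$(\tilde X_{j,a})_{1\le a\le i-w+1}\qquad\text{and}\qquad U_{i-w+2}^{i-1}\bmod q_j.$$
This is immediate when the kernel acts as the identity modulo $q_j$ on the block containing $i$. Moreover, $U_{i-w+2}^i\bmod q_j$ is a function of the $q_j$-components of the channel inputs at the positions
$$J_j=\{i-w+2,\dots,i+1\}-(j-1)w.$$

The sets $J_1,\dots,J_m$ are disjoint subsets of $\{1,\dots,N\}$. At a position in $J_j$, each component $j'<j$ has shifted index at most $i-w+1$, so it is known. Each component $j'>j$ has shifted index in $[i+2,N]$, so it does not enter $U^i$. Observations at positions outside these sets are independent of those inside.

Thus the positions in $J_j$ act as $w$ independent uses of $Q_j$. The Blackwell measure of $W^{(i)}$ therefore depends on $W$ only through the equivalence classes of $Q_1,\dots,Q_m$. These classes are the same for $\overline W$, which proves the equivalence. By (3),
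$$\|\boldsymbol\mu(W,K_\ell)-\boldsymbol\mu(\overline W,K_\ell)\|\le C/\ell.$$
Together with Step 1, this proves the theorem. ∎

## Appendix I: Proof of Proposition 2

Here $\boldsymbol\beta(W)$ is the point mass at $p$. By Corollary 1, $\boldsymbol\mu(W,M)$ is supported on $\{1,p,p^2\}$. By (3), so is each $\boldsymbol\mu(W^{(i)},M)$. It suffices to find an index with $I(W^{(i)})\le\frac34\log p$. Indeed, (5) then shows that $\boldsymbol\mu(W^{(i)},M)$ has mass at least $\frac14$ at $1$, and (3) gives $\mu_1\ge1/(4N)$.

Given the output, the components of the input at the other primes are uniform and independent of the $p$-component. So we may assume that $q=p^r$. Factor $M$ as in (9), and put $\mathbf V=R\mathbf X$. Replacing $M$ by $R$ does not change the capacities $I(W^{(i)})$. Let $i$ be the first row of $R$ that has an entry $R_{ik}$, $k>i$, not divisible by $p^2$. Such a row exists because $M$ is mixing.

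Given $\mathbf Y$, the law of each input is invariant under translation by multiples of $p^2$. Hence $V^{i-1}$ is independent of $X_i^N$ given $\mathbf Y$, and $I(W^{(i)})=\log q-H(V_i\mid\mathbf Y)$. There are three cases.

- With probability $\frac12$, $X_i$ is erased, and $V_i$ is uniform.
- With probability $\frac14$, $X_k$ is erased and $X_i$ is not. The law of $V_i$ is then invariant under multiples of $p$.
- In the remaining case, the law of $V_i$ is invariant under multiples of $p^2$.

Therefore $I(W^{(i)})\le\frac14\log p+\frac14\log p^2=\frac34\log p$. ∎
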